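# Can a Better Optimizer Rescue the Multitask Objective? Tight Limits for Convex Continual Learning with Full-Batch Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the average loss of all tasks seen so far can do worse on the current task than a learner that forgets everything. The error at which it settles is called the *instability* of the task sequence. We ask how much of this error any other method could remove. We allow every randomized algorithm that makes $h$ full-batch gradient queries to the multitask objective during each of $K$ tasks in dimension $d$, and prove matching upper and lower bounds in three convex settings.

For i.i.d. noiseless Gaussian regression tasks with $N$ samples each, the optimal lifelong error is a fraction $d/(N+d)$ of the instability. For regression tasks with bounded solutions and spectra in $[m,M]$, the optimal worst-case fraction is $((M-m)/(M+m))^2$. Both statements are asymptotic, for $2\le h=o(d)$ and $K\to\infty$, and both fractions are attained by a single gradient step on the current task. For smooth convex tasks with a common minimizer, where the instability is zero, the minimax cumulative error in high dimension is $\Theta(\min\{h,\sqrt K\})$ for $h\ge2$, against $O(1)$ for fine-tuning.

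## 1 Introduction

Many continual learning methods try to imitate joint training on all past data. Anonymous (n.d.) questioned this target by scoring agents on the task they currently face, averaged over their lifetime. In strictly convex linear regression, they showed that gradient descent on the multitask (MT) objective loses to a single-task (ST) agent that restarts on every task, provided the instability is positive and the tasks are long enough.

That result concerns one algorithm. Gradient descent pays the instability because it converges to the multitask minimizer, and an agent need not do that. It could extrapolate, compare new gradients with stored ones, or deploy parameters far from those it is optimizing. The current loss is even a linear combination of two consecutive multitask objectives. So the gap might be due to the optimizer alone.

We determine how far such methods can go. The table gives the average lifelong error, with $\Delta^I$ denoting the instability. The first two rows assume $2\le h=o(d)$ and $K\to\infty$. The third assumes $h\ge2$ and high dimension.

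| Tasks | Best agent using only MT gradients | Gradient descent on the current task |
|---|---|---|
| I.i.d. Gaussian regression (Theorem 3) | $\frac{d}{N+d}\,\Delta^I$ | $O(1/h)$ if $N\ge 2d+4$ |
| Spectra in $[m,M]$, worst case (Theorem 6) | $\big(\frac{M-m}{M+m}\big)^2\Delta^I$ | $O(M/h)$ |
| Smooth convex with $\Delta^I=0$, worst case (Theorem 8) | $\Theta\big(\frac{\min\{h,\sqrt K\}}{hK}\big)$ | $O\big(\frac1{hK}\big)$ without resets |

In the first two settings, *all the multitask gradients of a task are worth one gradient of the task itself*, taken near the multitask minimizer. Subtracting consecutive objectives at a point chosen in advance yields that gradient. A second one would require the old objective at a point that depends on the new task, and by then the old objective is gone. Our lower bounds show that no strategy avoids this obstacle.

The third setting shows that the multitask objective has a cost even when the tasks do not conflict.

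## 2 Background: From One Optimizer to All Optimizers

The closest results are Theorem 4 of Anonymous (n.d.) and its extension by Lanzillotta et al. (2026, Lemma 6). The latter covers convergent Markovian update rules, including minibatch methods. It defines instability through the limit of the given algorithm and assumes that this quantity is positive. Neither work bounds the error of an arbitrary algorithm.

Classical oracle complexity (Nemirovski & Yudin, 1983; Nesterov, 2004; Woodworth & Srebro, 2016) scores an algorithm on the function it is minimizing. So does continual finite-sum minimization (Mavrothalassitis et al., 2024), and so does work on finite sums with hidden indices (Arjevani, 2017). Here the agent queries a sum and is scored on one summand. In Theorems 3 and 6, the difficulty of minimizing the sum plays no role: the proofs give the agent the whole current objective for free.

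Several of our tools are borrowed.

- Subtracting two aggregates is the differencing attack from data privacy (Dwork & Roth, 2014), which is also used against federated learning (So et al., 2021).
- The one-step error $(d+1)/(N+d+1)$ is familiar from the theory of in-context learning (Zhang et al., 2024), and $((M-m)/(M+m))^2$ is the classical Kantorovich rate. Our contribution is that they cannot be beaten here.
- Conditioning a Wishart matrix on adaptive queries follows Braverman et al. (2020).
- Our worst-case instances use random rotations with high multiplicity, in the spirit of Chewi et al. (2023). The last one is a reweighted version of Nesterov's chain.

## 3 Setup: Agents That See Only the Multitask Objective

Task $\kappa\in\{1,\dots,K\}$ has a train loss $R_\kappa$ and a test loss $\mathcal R_\kappa$ on $\mathbb R^d$, both with minimum value $0$. Each task lasts $h$ steps, and $T=hK$. The multitask objective is $\Omega_\kappa=\frac1\kappa\sum_{i\le\kappa}R_i$, with minimum-norm minimizer $\theta^\star_{[1,\kappa]}$. Following Anonymous (n.d.), the *average lifelong error* of a trajectory $\theta(t)$ and the *instability* are

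$$
\mathsf v=\frac1T\sum_{\kappa=1}^K\ \sum_{t=(\kappa-1)h+1}^{\kappa h}\mathcal R_\kappa(\theta(t)),
\qquad
\Delta^I=\frac1K\sum_{\kappa=1}^K\mathcal R_\kappa(\theta^\star_{[1,\kappa]}).
$$

The *ST agent* runs gradient descent on $R_\kappa$, starting from $0$ in every task. *Fine-tuning* does the same without resets.

**Definition 1 (MT-oracle agent).** At each step $t$ of task $\kappa$, an *MT-oracle agent* chooses a point $z$, receives $\nabla\Omega_\kappa(z)$, and then outputs $\theta(t)$. Its choices are arbitrary measurable functions of a random seed and of all answers received so far. It knows the task boundaries and the parameters of the problem class.

Memory and computation are unlimited, and outputs need not be query points. The definition includes full-batch momentum, Adam, quasi-Newton updates, restarts and learned optimizers.

An agent that queries the same point in two consecutive tasks learns

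$$
\nabla R_\kappa(z)=\kappa\nabla\Omega_\kappa(z)-(\kappa-1)\nabla\Omega_{\kappa-1}(z), \tag{1}
$$

with the convention $\Omega_0=0$.

## 4 Changing the Optimizer Is Not Enough

All proofs are in Appendix A.

### 4.1 Gaussian Linear Prediction

We begin with a stream that involves no adversary.

**Assumption 2 (Gaussian stream).** The solutions $\theta^\star_\kappa\sim\mathcal N(0,I/d)$ and the standard Gaussian matrices $X_\kappa\in\mathbb R^{N\times d}$ are all independent. The losses are $R_\kappa(\theta)=\frac1{2N}\|X_\kappa(\theta-\theta^\star_\kappa)\|^2$ and $\mathcal R_\kappa(\theta)=\frac12\|\theta-\theta^\star_\kappa\|^2$.

By the law of large numbers, $\theta^\star_{[1,\kappa]}\to0$ almost surely, and hence $\Delta^I\to\frac12$ as $K\to\infty$.

**Theorem 3 (One step is asymptotically optimal).** *Under Assumption 2, for all $N,d,h,K\ge1$, every MT-oracle agent satisfies*

$$
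\mathbb E\,\mathsf v\ \ge\ \frac12\cdot\frac{d}{N+d}\left(1-15\sqrt{\frac hd}-\frac{2+\ln K}{K}\right).
$$

*An MT-oracle agent that uses only one query per task achieves $\mathbb E\,\mathsf v=\frac12\cdot\frac{d+1}{N+d+1}$.*

When $N\ge d$, the data of each task determine its solution exactly. Even so, raising the budget from one query per task to $o(d)$ queries gains nothing to first order. The range of $h$ has the right order, because querying a fixed affine basis of $d+1$ points in every task recovers each $R_\kappa$ through (1).

In the proof, the last $w$ tasks act as a mask. The agent has probed their covariances in only about $wh$ directions. In the remaining directions they hide the new covariance, up to a relative leak of $1/w$. Balancing $wh/d$ against $1/w$ gives the term $\sqrt{h/d}$.

**Corollary 4 (A critical task duration against all agents).** *There is an absolute constant $C$ with the following property. Suppose that Assumption 2 holds, $N\ge2d+4$, $K\ge20$, and $CN/d\le h\le d/3600$. Then the ST agent with learning rate $1/\lambda_{\max}(\nabla^2R_\kappa)$ has smaller expected lifelong error than every MT-oracle agent.*

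### 4.2 Strictly Convex Losses

We next consider the worst case under the spectral assumption of Anonymous (n.d.).

**Assumption 5 (Bounded spectra).** $R_\kappa(\theta)=\mathcal R_\kappa(\theta)=\frac12(\theta-\theta^\star_\kappa)^\top\Sigma_\kappa(\theta-\theta^\star_\kappa)$, where $\|\theta_\kappa^\star\|\le1$ and $mI\preceq\Sigma_\kappa\preceq MI$ with $0<m<M$.

Write $\rho=(M-m)/(M+m)$.

**Theorem 6 (The unavoidable fraction of the instability).**

1. *For $h\ge2$, a deterministic MT-oracle agent achieves $\mathsf v\le\rho^2\Delta^I+C_{m,M}(1+\ln K)/K$ on every sequence satisfying Assumption 5. The constant depends only on $m$ and $M$.*
2. *Let $d$ and $K$ be even. For every MT-oracle agent there is a sequence satisfying Assumption 5 with $\Delta^I\ge m/128$ and*
$$
\mathbb E\,\mathsf v\ge\Big(1-\frac{4(h+1)}d\Big)\rho^2\Delta^I .
$$

The error floor $\Delta^I$ of gradient descent can thus be lowered, but in high dimension the best guarantee is $\rho^2\Delta^I$. For ill-conditioned tasks the gain is negligible. By comparison, the ST agent with learning rate $1/M$ has $\mathsf v\le M/(2h)$ on every such sequence (Lemma 14).

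### 4.3 Zero Instability and Overparametrization

Under Assumption 5, zero instability forces all tasks to have the same solution, and multitask gradient descent converges to it geometrically. With singular covariances, tasks can share a minimizer while each still carries new information.

**Assumption 7 (No conflict).** The losses $R_\kappa=\mathcal R_\kappa$ are convex, nonnegative and $1$-smooth. They all vanish at a point $\theta^\star$ with $\|\theta^\star\|\le1$.

This implies $\Delta^I=0$. Fine-tuning with learning rate $1$ has cumulative error $T\mathsf v\le\frac12$ on every such sequence (Lemma 14).

**Theorem 8 (The cost of averaging without conflict).** *Let $h\ge2$, $K\ge3$ and $\ell=\lfloor\sqrt{(K-1)/2}\rfloor$.*

1. *In every dimension, a deterministic MT-oracle agent achieves $T\mathsf v\le\min\{h/2,\ 18\lceil2\sqrt K\rceil\}$ under Assumption 7.*
2. *Let $d=2(\ell+1)^2(T+1)$. For every MT-oracle agent there is a sequence of linear regression tasks satisfying Assumption 7 with*
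$$
\mathbb E\,[T\mathsf v]\ge\min\{h,\ell\}/128 .
$$
*On this sequence the ST agent with learning rate $1$ has $T\mathsf v\le\frac12$.*

Without a lower bound on the spectrum, zero instability therefore does not guarantee that the multitask objective is competitive with restarting.

## 5 Discussion and Conclusion

In the settings studied here, the weakness of full-batch multitask training belongs to the objective. The best possible optimizer reduces the instability only by an explicit one-step factor. Even at zero instability it can lose a factor of order $\min\{h,\sqrt K\}$.

The lower bounds depend on the agent having no separate access to the gradient of the current task. Keeping that gradient apart from the replayed ones preserves information that no later processing can recover. Appendix B lists the limitations of the analysis.

## References

Anonymous. Is multitask learning all we need in continual learning? Manuscript under double-blind review, n.d.

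Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

G. Lanzillotta, M. Samiei, D. Precup, R. Pascanu, and C. Vernade. To retain or to adapt? Generalizing continual learning. arXiv:2607.05609, 2026.

I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher. Efficient continual finite-sum minimization. arXiv:2406.04731, 2024.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

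J. So, R. E. Ali, B. Guler, J. Jiao, and S. Avestimehr. Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning. arXiv:2106.03328, 2021.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

R. Zhang, S. Frei, and P. L. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.

# Appendices

## A Theoretical Proofs

**Notation.** $\Pi_F$ is the orthogonal projection onto a subspace $F$. The law $\mathrm{Wis}(n,F)$ is that of $\sum_{i\le n}x_ix_i^\top$, where the $x_i$ are independent standard Gaussian vectors in $F$.

Each lower bound draws the task sequence from a distribution that does not depend on the agent, so we may fix the agent's seed. Averaging over the seed afterwards yields the fixed sequences claimed in Theorems 6 and 8.

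### A.1 Three lemmas for the Gaussian stream

The first lemma is the classical Bartlett decomposition.

**Lemma 9 (Splitting).** *Let $W\sim\mathrm{Wis}(n,F)$, let $u\in F$ be a unit vector, and put $a=Wu/\sqrt{u^\top Wu}$. Then $W=aa^\top+W'$ and $a=\chi u+\xi$. Here $\chi>0$ with $\chi^2\sim\chi^2_n$, the vector $\xi$ is standard Gaussian in $F\cap u^\perp$, and $W'\sim\mathrm{Wis}(n-1,F\cap u^\perp)$. These three are independent.*

**Proof.** Write $W=X^\top X$, and rotate $\mathbb R^n$ so that $Xu$ becomes a positive multiple of the first basis vector. The rotation depends only on $Xu$. Hence the restriction of $X$ to $F\cap u^\perp$ remains standard Gaussian and independent of $\chi=\|Xu\|$. The first row of the rotated matrix is $a$, and the other rows give $W'$. ∎

**Lemma 10 (Masking).** *Let $\nu>2$. For a unit vector $u\in F$, let $P_u$ be the law of the sum of independent $\mathrm{Wis}(\nu,F)$ and $\mathrm{Wis}(n-1,F\cap u^\perp)$ matrices. For unit vectors $u,v\in F$ and $s=1-\langle u,v\rangle^2$,*

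$$
\mathrm{KL}(P_u\,\|\,P_v)\le\frac{(n-1)^2\,s}{2(\nu-2)} .
$$

**Proof.** Split the first summand along $u$. This shows that $P_u$ is the law of

$$
S=(\chi u+\xi)(\chi u+\xi)^\top+W'',
$$

where $\chi^2\sim\chi^2_\nu$, the Gaussian vector $\xi$, and $W''\sim\mathrm{Wis}(\nu+n-2,F\cap u^\perp)$ are independent. The law $P=\mathrm{Wis}(\nu+n-1,F)$ has the same description with $\chi^2\sim\chi^2_{\nu+n-1}$. In both cases $\chi^2=u^\top Su$. Dividing the two chi-square densities gives

$$
\frac{dP_u}{dP}(S)=c\,(u^\top Su)^{-(n-1)/2},
$$

with $c$ independent of $u$.

Under $P_u$, the variable $v^\top Sv$ is distributed as $\chi^2_\nu+s\chi^2_{n-1}$ with independent terms. Therefore

$$
\mathrm{KL}(P_u\|P_v)=\frac{n-1}2\Big(\mathbb E\ln(\chi^2_\nu+s\chi^2_{n-1})-\mathbb E\ln\chi^2_\nu\Big)\le\frac{n-1}{2}\,s\,\mathbb E\frac{\chi^2_{n-1}}{\chi^2_\nu}.
$$

The last expectation equals $(n-1)/(\nu-2)$. ∎

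**Lemma 11 (Estimating a direction).** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^k$. Suppose that $\mathrm{KL}(\mathrm{Law}(S\mid\omega)\,\|\,P)\le I$ for all $\omega$, where $P$ is a fixed law. Then every estimator satisfies $\mathbb E\|\hat\omega(S)-\omega\|^2\ge1-2I/k$.*

**Proof.** Comparing even moments with those of a Gaussian gives $\mathbb Ee^{\langle\lambda,\omega\rangle}\le e^{\|\lambda\|^2/(2k)}$. Apply the Donsker–Varadhan inequality with $\lambda=k\,\mathbb E[\omega\mid S]$. It shows that the posterior has divergence at least $\frac k2\|\mathbb E[\omega\mid S]\|^2$ from the prior.

The mean of this divergence is the mutual information, which is at most $I$. Finally, the minimum mean squared error equals $1-\mathbb E\|\mathbb E[\omega\mid S]\|^2$. ∎

### A.2 The Gaussian stream

**Proposition 12 (Error at a single step).** *Under Assumption 2, let $2\le w<\kappa$ be integers and put $q=w(h+1)$. At every step $t$ of task $\kappa$, every MT-oracle agent satisfies*

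$$
\mathbb E\|\theta(t)-\theta^\star_\kappa\|^2\ge\frac{d-3q-1-d/w}{N+d}.
$$

**Proof.** We may assume that the right side is positive. Suppose first that $N\le q+1$. Even an agent given $X_\kappa$, $X_\kappa\theta^\star_\kappa$ and all earlier tasks has error at least $(d-N)/d$, which suffices. So assume $n:=N-q\ge2$. Put $p=d-q$ and $W_i=X_i^\top X_i$.

*Step 1: conditioning on the past.* Reveal all tasks before $\kappa-w$, and all $\theta_i^\star$ with $i<\kappa$. List the $w$ solutions $\theta^\star_{\kappa-w},\dots,\theta^\star_{\kappa-1}$, followed by the $wh$ queries made during those tasks.

For the $j$-th vector in the list, choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ such that the listed vector lies in $\mathrm{span}(v_1,\dots,v_j)$. Then reveal $W_iv_j$ for all $\kappa-w\le i\le\kappa$. These disclosures determine each oracle answer when it is needed. Each $v_j$ is therefore determined by the earlier disclosures.

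Let $F=\{v_1,\dots,v_q\}^\perp$, which has dimension $p$. Applying Lemma 9 conditionally, once for each $v_j$, gives

$$
W_i=Y_i+\widetilde W_i\qquad(\kappa-w\le i\le\kappa).
$$

Each $Y_i$ is known, symmetric and of rank at most $q$. Given the disclosures, the $\widetilde W_i$ are independent $\mathrm{Wis}(n,F)$ matrices, and $\theta^\star_\kappa$ is still an independent $\mathcal N(0,I/d)$ vector.

Reveal also $\Pi_{F^\perp}\theta^\star_\kappa$, and from now on condition on everything revealed. The unknown part is $\phi=\Pi_F\theta^\star_\kappa$, with $\mathbb E\|\phi\|^2=p/d$.

*Step 2: what task $\kappa$ can reveal.* We have

$$
\kappa N\,\nabla\Omega_\kappa(z)=\Big(\sum_{i\le\kappa}W_i\Big)z-\sum_{i<\kappa}W_i\theta_i^\star-W_\kappa\theta^\star_\kappa .
$$

The middle sum is known. So the entire function $\nabla\Omega_\kappa$ is determined by $\sum_i\widetilde W_i$, $\widetilde W_\kappa\phi$ and $Y_\kappa\phi$. The last of these is determined by $\Pi_U\phi$, where $U\subseteq F$ is a known $q$-dimensional subspace containing $\Pi_F(\mathrm{range}\,Y_\kappa)$.

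Split $\widetilde W_\kappa=aa^\top+W'$ along $u=\phi/\|\phi\|$. Then $\widetilde W_\kappa\phi=\langle a,\phi\rangle a$, and

$$
\sum_i\widetilde W_i=aa^\top+S,\qquad S=W'+\sum_{\kappa-w\le i<\kappa}\widetilde W_i .
$$

Hence $\theta(t)$ is a function of $S$ and of

$$
\mathcal G=\big(a,\ \|\phi\|,\ \Pi_{U+\mathbb Ra}\,\phi\big).
$$

Given $(a,\phi)$, the matrix $S$ has the law $P_u$ of Lemma 10, with $\nu=wn$.

*Step 3: the posterior given $\mathcal G$.* Let $s$ be the squared sine of the angle between $a$ and $\phi$, which is determined by $\mathcal G$. By Lemma 9, $s=\|\xi\|^2/(\|\xi\|^2+\chi^2)$ has law $\mathrm{Beta}(\frac{p-1}2,\frac n2)$ and is independent of $\phi$. Thus

$$
\mathbb Es=\frac{p-1}{n+p-1},\qquad \mathbb Es^2=\frac{(p-1)(p+1)}{(n+p-1)(n+p+1)} .
$$

The law of $(a,\phi)$ is invariant under simultaneous orthogonal maps of $F$. Given $(a,\|\phi\|,\langle a,\phi\rangle)$, the component of $\phi$ orthogonal to $a$ is therefore uniform on a sphere of squared radius $\|\phi\|^2s$ in $F\cap a^\perp$.

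Let $J=F\cap(U+\mathbb Ra)^\perp$, which almost surely has dimension $k=p-q-1$. It follows that $\Pi_J\phi=\tau\omega$, where $\tau$ is determined by $\mathcal G$ and, given $\mathcal G$, the vector $\omega$ is uniform on the unit sphere of $J$. Moreover,

$$
\mathbb E\big[\tau^2\mid a,\|\phi\|,\langle a,\phi\rangle\big]=\|\phi\|^2s\,\frac{k}{p-1}.
$$

*Step 4: the leak through $S$.* Put $v=a/\|a\|$. Since $wn-2\ge w(n-1)$, Lemma 10 gives $\mathrm{KL}(P_u\|P_v)\le ns/(2w)$. Apply Lemma 11 given $\mathcal G$, with reference law $P_v$:

$$
\mathbb E\big[\|\theta(t)-\theta^\star_\kappa\|^2\mid\mathcal G\big]\ge\tau^2\Big(1-\frac{ns}{wk}\Big).
$$

Taking expectations and using Step 3, the error is at least

$$
\frac pd\cdot\frac{k\,\mathbb Es-\frac nw\mathbb Es^2}{p-1}
=\frac pd\cdot\frac{k-\frac{n(p+1)}{w(n+p+1)}}{n+p-1}
\ge\Big(1-\frac qd\Big)\frac{k-d/w}{N+d}.
$$

Since $k=d-2q-1\le d$, this is at least the claimed bound. ∎

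**Proof of Theorem 3.** The lower bound is trivial if $h\ge d$. Otherwise, for each $\kappa\ge3$ take $w=\min\{\kappa-1,\lceil\sqrt{d/h}\,\rceil\}\ge2$. Then

$$
3q+1\le7wh\le14\sqrt{dh},\qquad \frac1w\le\sqrt{\frac hd}+\frac1{\kappa-1}.
$$

By Proposition 12, every step of task $\kappa$ has expected squared error at least

$$
\frac d{N+d}\Big(1-15\sqrt{h/d}-\frac1{\kappa-1}\Big).
$$

This also holds trivially for $\kappa=2$. For $\kappa=1$ we use the bound $0$. Averaging over $\kappa$ gives the lower bound.

For the upper bound, query $0$ at the start of every task. By (1) this yields $W_\kappa\theta^\star_\kappa$. Output $W_\kappa\theta^\star_\kappa/(N+d+1)$ throughout the task. Since $\mathbb EW_\kappa=NI$ and $\mathbb EW_\kappa^2=N(N+d+1)I$, the expected squared error is $1-N/(N+d+1)$. ∎

**Proof of Corollary 4.** In the stated range, Theorem 3 gives $\mathbb E\mathsf v\ge d/(4(N+d))\ge d/(6N)$.

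Let $\lambda=\lambda_{\max}(W_\kappa)$. The expected sum of the ST agent's squared errors in task $\kappa$ is at most

$$
\frac1d\,\mathbb E\sum_{t\ge0}\mathrm{tr}\big[(I-W_\kappa/\lambda)^t\big]=\mathbb E\Big[\frac{\lambda\,\mathrm{tr}\,W_\kappa^{-1}}d\Big]\le\sqrt{\frac{\mathbb E\lambda^2}{(N-d-1)(N-d-3)}}=O(1).
$$

We used Cauchy–Schwarz and two standard facts: each diagonal entry of $W_\kappa^{-1}$ is distributed as $1/\chi^2_{N-d+1}$, and $\mathbb E\lambda^2=O(N^2)$ for $N\ge d$. The ST agent thus has $\mathbb E\mathsf v=O(1/h)$, which is below $d/(6N)$ when $C$ is large enough. ∎

### A.3 Hiding a direction in a random rotation

Identify $\mathbb R^d$ with $\mathbb R^L\otimes\mathbb R^n$, so that a vector consists of $L$ rows in $\mathbb R^n$. Fix a unit vector $u\in\mathbb R^n$. For a subspace $Z\subseteq\mathbb R^n$ and $0\le j\le L$, define

$$
\mathcal V(Z,j)=\mathbb R^L\otimes Z+\mathrm{span}\{e_1\otimes u,\dots,e_j\otimes u\},\qquad \bar u=\Pi_{Z^\perp}u .
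$$

Let $O$ be a Haar-distributed orthogonal matrix. A player starts with $Z=\{0\}$ and $j=0$, and is always told the restriction of $O$ to $\mathcal V(Z,j)$. She has two moves.

- *Advance.* Increase $j$ by one.
- *Probe* a vector $z$, chosen from what she knows. Let $z'$ be its component orthogonal to $O\mathcal V(Z,j)$. She is told $O^\top z'$, and its $L$ rows are added to $Z$.

After a probe, $O^\top z$ is known and lies in $\mathcal V(Z,j)$. We also use the following immediate fact.

> $(\ast)$ If $x\in\mathcal V(Z,j)$ and $g\in\mathbb R^L$, then the projection of $x-g\otimes u$ onto $\mathbb R^L\otimes\bar u$ equals $(\alpha-g)\otimes\bar u$ for some $\alpha\in\mathrm{span}(e_1,\dots,e_j)$.

**Lemma 13.** *Fix a schedule of moves with at most $s$ probes. However the probed vectors are adaptively chosen, at the end $\mathbb E\|\bar u\|^2\ge1-Ls/n$.*

**Proof.** Assume $Ls<n$. Every disclosure is the value of $O$ or $O^\top$ at a vector determined by earlier disclosures. Given the history, $O$ is therefore uniform among the orthogonal maps that extend its known restriction.

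In a probe with $z'\ne0$, the direction of $O^\top z'$ is thus that of a standard Gaussian vector in $\mathcal V(Z,j)^\perp$. Such a vector has independent rows. The first $j$ are standard Gaussian in $(Z+\mathbb Ru)^\perp$, and the others are standard Gaussian in $Z^\perp$.

Add these rows to $Z$ one at a time, and track $\Phi=\|\bar u\|^2/(n-\dim Z)$. The first $j$ rows leave $\bar u$ unchanged, so they do not decrease $\Phi$. Each later row projects to a standard Gaussian vector in the current $Z^\perp$. It raises $\dim Z$ by one, and in expectation it multiplies $\|\bar u\|^2$ by $1-1/(n-\dim Z)$. So it preserves the expectation of $\Phi$.

Hence $\mathbb E\Phi\ge1/n$ at the end, and $\|\bar u\|^2\ge(n-Ls)\Phi$. ∎

### A.4 Strictly convex losses

**Proof of Theorem 6, part 1.** Put $\eta=2/(M+m)$ and $a_1=0$. In task $\kappa$, use the first $h-1$ queries to run gradient descent on $\Omega_\kappa$ from $a_\kappa$ with step $\eta$. Call the result $a_{\kappa+1}$, and make the last query there.

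By (1), the agent knows $\nabla R_\kappa(a_\kappa)$ after its first query in task $\kappa$. It outputs $a_\kappa-\eta\nabla R_\kappa(a_\kappa)$ throughout the task. The matrix $I-\eta\Sigma_\kappa$ commutes with $\Sigma_\kappa$ and has norm at most $\rho$. The loss of this output is therefore at most $\rho^2R_\kappa(a_\kappa)$.

Below, $C$ denotes constants depending only on $m$ and $M$. We have $\|\theta^\star_{[1,\kappa]}\|\le M/m$, and strong convexity gives

$$
\|\theta^\star_{[1,\kappa+1]}-\theta^\star_{[1,\kappa]}\|\le\frac{\|\nabla R_{\kappa+1}(\theta^\star_{[1,\kappa]})\|}{m(\kappa+1)}\le\frac C{\kappa+1}.
$$

So $\delta_\kappa=\|a_\kappa-\theta^\star_{[1,\kappa]}\|$ satisfies $\delta_1\le1$ and $\delta_{\kappa+1}\le\rho\delta_\kappa+C/(\kappa+1)$. It follows that $\delta_\kappa\le C$ and $\sum_\kappa\delta_\kappa\le C(1+\ln K)$. Summing the bounds $R_\kappa(a_\kappa)\le R_\kappa(\theta^\star_{[1,\kappa]})+C\delta_\kappa$ completes the proof. ∎

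**Proof of Theorem 6, part 2.** We may assume $4(h+1)<d$, since otherwise only the construction and its instability bound are needed. Take $L=2$, $n=d/2$, $c=(M+m)/2$, and

$$
\Sigma^\pm=c\begin{pmatrix}1&\pm\rho\\ \pm\rho&1\end{pmatrix},\qquad g=\frac m2(\Sigma^+)^{-1}e_1 .
$$

Both matrices have eigenvalues $m$ and $M$, so $\|g\|\le\frac12$. Define

$$
r=\tfrac12g^\top\Sigma^+g=\frac{m^2}{8c(1-\rho^2)}=\frac{mc}{8M}\ge\frac m{16},
$$

$$
f(\alpha)=\tfrac12(\alpha e_1-g)^\top\Sigma^+(\alpha e_1-g)=r-\frac{m\alpha}2+\frac{c\alpha^2}2 .
$$

Then $\min f=\rho^2r$, and $f(\frac m{2c\kappa})\in[r/4,r]$ for $\kappa\ge2$.

*The sequence.* Tasks come in pairs whose covariances sum to $2cI$. For pair $i$, draw a fresh Haar matrix $O$. Let $\mu_{i-1}=\theta^\star_{[1,2i-2]}$, with $\mu_0=0$. Put $b=O(e_1\otimes u)$, and choose $\sigma\in\{\pm1\}$ as a function of $b$ and $\mu_{i-1}$ so that $\sigma\langle b,\mu_{i-1}\rangle\le0$.

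- Task $2i-1$ has covariance $O(\Sigma^-\otimes I)O^\top$ and solution $\mu_{i-1}$.
- Task $2i$ has covariance $O(\Sigma^+\otimes I)O^\top$ and solution $\mu_{i-1}+\sigma O(g\otimes u)$.

By induction,

$$
\nabla\Omega_{2i}(z)=c(z-\mu_i),\qquad \mu_i=\mu_{i-1}+\frac{\sigma m}{4ci}\,b .
$$

The choice of signs gives $\|\mu_i\|^2\le\sum_{j\ge1}(4j)^{-2}<\frac14$. All solutions therefore have norm at most $1$.

The instability term of an odd task is $0$, and that of task $2i$ is $f(\frac m{4ci})$. Hence $\Delta^I$ is deterministic and lies in $[r/8,r/2]$. In particular $\Delta^I\ge m/128$.

*The error.* Condition on the earlier pairs, and fix a step $t$ of task $2i$. The player of Appendix A.3 simulates the agent as follows.

For each query $z$ in task $2i-1$, she probes $z-\mu_{i-1}$. This determines the answer, because $\mathbb R^2\otimes Z$ is invariant under $\Sigma^-\otimes I$. She then advances once. This reveals $b$, and with it every answer in task $2i$. Finally she probes $\theta(t)-\mu_{i-1}$.

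The subspace $\mathbb R^2\otimes\bar u$ is invariant under $\Sigma^+\otimes I$, so $(\ast)$ gives

$$
R_{2i}(\theta(t))\ge\|\bar u\|^2\min f=\|\bar u\|^2\rho^2r .
$$

There were $h+1$ probes, so $\mathbb E\|\bar u\|^2\ge1-4(h+1)/d$ by Lemma 13. Half of all steps belong to even tasks, and $r/2\ge\Delta^I$. The claim follows. ∎

### A.5 Zero instability

**Lemma 14.** *Let $R\ge0$ be convex and $1$-smooth, with $R(\theta^\star)=0$. The step $\theta'=\theta-\nabla R(\theta)$ satisfies $R(\theta')\le R(\theta)$ and*

$$
\|\theta'-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-2R(\theta).
$$

**Proof.** The first claim is the descent lemma. For the second, expand the square and use $\langle\nabla R(\theta),\theta-\theta^\star\rangle\ge R(\theta)+\frac12\|\nabla R(\theta)\|^2$ (Nesterov, 2004, Theorem 2.1.5). ∎

Telescoping gives the bound for fine-tuning in Section 4.3. Applying the lemma to $R_\kappa/M$ gives the bound for the ST agent in Section 4.2.

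**Proof of Theorem 8, part 2.** Let $L=\ell+1$ and $n=2L(T+1)$, so that $d=Ln$.

*The sequence.* Define a unit vector $g\in\mathbb R^L$ by $g_1=1/\sqrt2$ and $g_i=1/\sqrt{2\ell}$ for $i\ge2$. For $x\in\mathbb R^L$, write $y_i=x_i/g_i$ and set

$$
C(x)=\ell\sum_{i=2}^L(y_i-y_{i-1})^2,\qquad D(x)=\|x-y_1g\|^2=\sum_{i=2}^Lg_i^2(y_i-y_1)^2 .
$$

By Cauchy–Schwarz, $(y_i-y_1)^2\le C(x)$ for each $i$, so $D\le C/2$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives

$$
C(x)\le8\ell^2\|x\|^2,\qquad D(x)\le2\|x\|^2,\qquad \|x\|^2\le2y_1^2+2D(x).
$$

Define symmetric matrices $A$ and $H$ by

$$
x^\top Ax=\frac{C(x)-D(x)}{4(K-1)},\qquad x^\top Hx=\frac{y_1^2+D(x)}4 .
$$

Since $2\ell^2\le K-1$ and $y_1^2\le2\|x\|^2$, we get $0\preceq A\preceq I$ and $\frac18I\preceq H\preceq I$. Both $C$ and $D$ vanish at $g$, so $Ag=0$.

The matrix $Q=(K-1)A+H$ has quadratic form $(y_1^2+C(x))/4$. It is therefore tridiagonal, and $Qg$ is a multiple of $e_1$. The term $D$, which makes $H$ well conditioned, cancels in the sum.

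Draw a Haar matrix $O$ and set $\theta^\star=O(g\otimes u)$. Let $R_\kappa(\theta)=\frac12(\theta-\theta^\star)^\top\Sigma_\kappa(\theta-\theta^\star)$, where

$$
\Sigma_\kappa=O(A\otimes I)O^\top\quad(\kappa<K),\qquad \Sigma_K=O(H\otimes I)O^\top .
$$

Assumption 7 holds. The point $0$ solves the first $K-1$ tasks, so Lemma 14 gives $T\mathsf v\le\frac12$ for the ST agent.

*The error.* The player again simulates the agent. In the first $K-1$ tasks, the answer to a query $z$ is $O(A\otimes I)O^\top z$, which a probe of $z$ determines.

At the $j$-th query $z$ of the last task, with $j\le\ell$, she probes $z$ and then advances. The answer is

$$
\frac1K\,O\big[(Q\otimes I)O^\top z-(Qg)\otimes u\big].
$$

She knows this vector, because $Q\otimes I$ maps $\mathcal V(Z,j-1)$ into $\mathcal V(Z,j)$ and $(Qg)\otimes u\in\mathcal V(Z,j)$.

Fix $j\le\min\{h,\ell\}$. Stop the simulation after this query, and probe the output $\theta$ that follows it. At most $T+1$ probes have been made, so $\mathbb E\|\bar u\|^2\ge\frac12$. By $(\ast)$ and $H\succeq I/8$,

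$$
\mathbb ER_K(\theta)\ge\frac1{16}\,\mathbb E\|\bar u\|^2\sum_{i>j}g_i^2\ge\frac{\ell+1-j}{64\,\ell}.
$$

Summing over $j\le\min\{h,\ell\}$ gives at least $\min\{h,\ell\}/128$. ∎

**Proof of Theorem 8, part 1.** We give two agents and use the one with the better guarantee.

*Short tasks.* Start from $a_1=0$, and output $a_\kappa$ throughout task $\kappa$. Make the first query at $a_\kappa$ and the last at $a_{\kappa+1}=a_\kappa-\nabla R_\kappa(a_\kappa)$, which is available by (1). Lemma 14 gives $T\mathsf v=h\sum_\kappa R_\kappa(a_\kappa)\le h/2$.

*Long tasks.* Let $B=\lceil2\sqrt K\rceil$. We may assume $h\ge B$, since otherwise the first bound is smaller. Cut every task into blocks with lengths in $[B,2B)$. The agent holds a point $a$, initially $0$, outputs it throughout a block, and then updates it.

In a block of task $\kappa$, let $G=\kappa\Omega_\kappa$. This function is convex and $K$-smooth, with $G\ge R_\kappa$ and $G(\theta^\star)=0$. Run $B$ steps of the accelerated gradient method in the form of Tseng (2008). That is, put $\gamma_t=t/(2K)$, $\Gamma_t=t(t+1)/(4K)$, $y_0=z_0=a$, and

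$$
x_t=\frac{\Gamma_{t-1}y_{t-1}+\gamma_tz_{t-1}}{\Gamma_t},\qquad z_t=z_{t-1}-\gamma_t\nabla G(x_t),\qquad y_t=\frac{\Gamma_{t-1}y_{t-1}+\gamma_tz_t}{\Gamma_t}.
$$

Let $\Lambda_t\le G$ be the linearization of $G$ at $x_t$. Smoothness and $K\gamma_t^2\le\Gamma_t$ give

$$
\begin{aligned}
\Gamma_tG(y_t)&\le\Gamma_{t-1}G(y_{t-1})+\gamma_t\Lambda_t(z_t)+\tfrac12\|z_t-z_{t-1}\|^2\\
&=\Gamma_{t-1}G(y_{t-1})+\gamma_t\Lambda_t(\theta^\star)+\tfrac12\|z_{t-1}-\theta^\star\|^2-\tfrac12\|z_t-\theta^\star\|^2 .
\end{aligned}
$$

Since $\Lambda_t(\theta^\star)\le0$, summing yields

$$
\|z_t-\theta^\star\|^2\le\|a-\theta^\star\|^2-2\Gamma_tG(y_t).
$$

Here $\Gamma_B\ge1$. Also, $y_B$ is a convex combination of the $z_t$, so $\|y_B-\theta^\star\|\le\|a-\theta^\star\|$.

Replace $a$ by $a'=(a+y_B+z_B)/3$. The variance identity for three points gives

$$
\|a'-\theta^\star\|^2\le\|a-\theta^\star\|^2-\tfrac23G(y_B)-\tfrac19\|a-y_B\|^2 .
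$$

Smoothness and $\|\nabla R_\kappa\|^2\le2R_\kappa$ imply $R_\kappa(a)\le2R_\kappa(y_B)+\|a-y_B\|^2$. Therefore

$$
\|a'-\theta^\star\|^2\le\|a-\theta^\star\|^2-\tfrac19R_\kappa(a).
$$

The values $R_\kappa(a)$ thus sum to at most $9$ over all blocks of all tasks. Each block has fewer than $2B$ steps, so $T\mathsf v\le18B$. ∎

## B Limitations

The oracle returns exact gradients of the uniformly weighted objective, as in the theory of Anonymous (n.d.). Minibatch gradients, reweighted replay and direct access to data can expose individual tasks, and our lower bounds do not cover them.

Theorem 3 is an average-case statement about one isotropic model. Theorems 6 and 8 are worst-case statements, and the lower bound in Theorem 8 uses a dimension of order $hK^2$. We do not know whether the correction $\sqrt{h/d}$ in Theorem 3 is sharp, and we have not determined the optimal error when $h$ is proportional to $d$.
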